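# Stale gradient fragments in Newton's method for distributed learning: a cube-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

A Newton step removes the effect of the condition number $\kappa$, and sub-model training lets weak workers take part in distributed learning. The DANL algorithm of Chen et al. combines the two by applying one fixed inverse Hessian to a table of gradient fragments, indexed by worker and by region. However, the entries of this table have different ages. We determine what this costs for every distribution of masks drawn independently across rounds. For servers that apply a time-invariant linear rule to the summed table, the optimal number of rounds per digit of accuracy has one of three orders. It is constant if the masks always select whole workers, or always select whole regions. Otherwise it is $\kappa^{1/3}$ if each mean refresh time is a worker term plus a region term, and $\kappa^{1/2}$ if not. Outside the first case, DANL needs order $\kappa^{1/2}$ even with optimal damping. For $N$ workers and independent masks of density $p\le1/2$, the optimal order is $p^{-1}(1+(\kappa/N)^{1/3})$. A momentum variant of DANL attains the cube-root bounds, also on non-quadratic losses. The lower bounds allow the exact Hessian, matrix coefficients and unlimited memory.

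## 1 Introduction

In distributed learning, workers with unequal resources jointly minimize an average of local losses. A weak worker may be able to handle only a few regions of the model in each round. The server must then assemble its search direction from pieces computed at different times.

First-order methods slow down as the condition number $\kappa$ grows, whereas Newton's method does not. Distributed Adaptive Newton Learning (DANL) [1] aims to keep this advantage under sub-model training. Its server forms a Hessian $\Pi$ once and stores the latest gradient fragment of every worker on every region. In each round it applies $\Pi^{-1}$ to the summed table. The rate stated in [1] is independent of $\kappa$, and the mask pattern enters that analysis through a coverage number and a maximum delay.

The table has two indices, and staleness in either one alone is harmless. If whole workers are late, the iteration is still affine invariant. If whole regions are late, then on a quadratic it decouples in the coordinates of the gradient. These two arguments use different coordinates and cannot be combined. We therefore ask: *for which mask policies does a Newton step on the table remain free of the condition number, and what is the best possible dependence for the others?* There are three difficulties.

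(1). *Amplification:* After multiplication by $\Pi^{-1}$, one fragment can be of order $\sqrt\kappa$ times larger than the full gradient in the Hessian norm. Such fragments cancel when their ages agree.

(2). *Feedback of mask noise:* Each move of the model creates random table errors, which cause further moves.

(3). *Server memory:* A lower bound must exclude every momentum or extrapolation scheme that the server could build from the Hessian.

**Our Contributions.** We classify all mask distributions, with arbitrary dependence among workers and regions within a round. For time-invariant linear rules that read the summed table, the optimal exponent of $\kappa$ is $0$, $1/3$ or $1/2$, and it can be read off the distribution (Theorem 2). Damped DANL has only the exponents $0$ and $1/2$.

We give a momentum method, MDANL, that attains the exponent $1/3$ and needs only a factor-two approximation of the Hessian (Theorem 1). By weighting table entries separately, it attains this exponent for every policy. For independent masks, we prove that its dependence on $\kappa$, on the number of workers and on the mask density is optimal up to a universal constant (Theorem 3).

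The lower bounds concern servers that, like DANL, use the same linear rule in every round. They are not oracle lower bounds. A server that idles until the whole table is fresh halves the error in $O(\gamma\log(2NQ))$ expected rounds, where $Q$ is the number of regions and $\gamma$ is the largest mean refresh time. Our results thus also give a polynomial separation between idling and time-invariant servers.

## 2 Related Work

*First-order methods.* With whole gradients delayed by at most $\gamma$ rounds, the incremental aggregated gradient method needs $O(\gamma\kappa)$ rounds per digit [2]. For a fixed delay, Arjevani et al. prove a lower bound of order $\gamma\sqrt\kappa$ [3]. Gürbüzbalaban et al. match it, up to logarithms, with a constant-coefficient method that never idles [4]. In their model, unlike ours, idling gains essentially nothing.

Tables of gradient coordinates appear in SEGA [5] and its distributed version [6]. For independent unbiased compressors of variance $1/p-1$, He et al. show that the optimal first-order complexity is $1/p+(1+1/(p\sqrt N))\sqrt\kappa$, up to logarithms [7]. These lower bounds do not apply to a server that can invert the Hessian.

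*Second-order methods.* The closest work is [1]. Its theorem assumes that the losses are Lipschitz on $\mathbb R^d$ and that their mean is strongly convex. These conditions are incompatible, so we do not use that theorem. Safaryan et al. transform each local gradient by a smoothness matrix before sparsifying it [8], which requires the whole local gradient. Wai et al. correct stale gradients using the local Hessians and the points of evaluation [9]. Chayti and Jaggi study stale curvature [10]. To our knowledge, the interaction of worker staleness and region staleness under a Newton step has not been characterized.

*Lower bounds for linear methods.* Stationary linear methods are an established setting for lower bounds [11]. Our $\kappa^{1/2}$ bound adapts Tannenbaum's gain-margin argument [12], which Wu et al. apply to heavy-ball momentum [13]. Our $\kappa^{1/3}$ bound starts from a covariance identity of the kind used for control over random channels [14]. The amplification effect is akin to the fragility of inverse-based controllers with large relative gains [15].

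## 3 Model

### 3.1 Distributed learning with a fragment table

A server and $N$ workers seek the minimizer $\omega^*$ of $f=\frac1N\sum_i f_i$ on $\mathbb R^d$. The coordinates are split into $Q$ regions, with coordinate projections $P_1,\dots,P_Q$. A *fragment* is a pair $\alpha=(i,q)$. In round $t\ge0$, a mask $\tau^t\in\{0,1\}^{N\times Q}$ selects the fragments to refresh:

$$\Theta^t_{iq}=\tau^t_{iq}P_q\nabla f_i(\omega^t)+(1-\tau^t_{iq})\Theta^{t-1}_{iq},\qquad g^t=\frac1N\sum_{i,q}\Theta^t_{iq}.\tag{1}$$

The table starts full: $\Theta^{-1}_{iq}=P_q\nabla f_i(\omega^0)$. We put $\omega^{-1}=\omega^0$. *Damped DANL* is the iteration

$$\omega^{t+1}=\omega^t-\theta\,\Pi^{-1}g^t,\qquad\theta>0,\tag{2}$$

and [1] takes $\theta=1$.

In [1], gradients are sampled and are evaluated at pruned models. The table is linear in the uploads, so these effects add an error to the search direction. Theorem 1 allows such an error. Our lower bounds hold even without it.

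### 3.2 Mask policies

A *policy* is a distribution of masks with $p_{iq}=\Pr(\tau_{iq}=1)>0$ for all $i,q$. Each $\tau^t$ is drawn from it independently of all earlier rounds. The mean refresh times are $K_{iq}=1/p_{iq}$, and $\gamma=\max_{i,q}K_{iq}$.

A policy is *one-way* if all its masks depend only on $i$, or all depend only on $q$. Otherwise it is *crossed*. It has *independent workers* if the rows of $\tau$ are independent.

An $N\times Q$ array $A$ is *additive* if $A_{iq}=a_i+c_q$ for some vectors $a,c$. Equivalently, the contrast

$$\square A=A_{iq}-A_{ir}-A_{jq}+A_{jr}$$

vanishes for all workers $i,j$ and regions $q,r$. Every one-way policy has additive $K$.

### 3.3 Other notations

We write $\|x\|_\Pi^2=x^\top\Pi x$ and $\|x\|_*^2=x^\top\Pi^{-1}x$. Universal constants are denoted by $C$. An $N\times Q$ array is identified with a diagonal $NQ\times NQ$ matrix, so arrays multiply entrywise.

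A sequence $(x^t)_{t\ge0}$ is identified with the formal series $\sum_t x^tw^t$. Given $R\ge1$ and a horizon $T$, we use the following norms for a random sequence $x$ and a scalar series $h$:

$$[\![x]\!]^2=\sum_{t=0}^TR^{2t}\,\mathbb E\|x^t\|^2,\qquad |h|_1=\sum_kR^k|h_k|,\qquad |h|_2^2=\sum_kR^{2k}h_k^2.$$

The norms $[\![x]\!]_\Pi$ and $[\![x]\!]_*$ are defined in the same way. Young's inequality gives $[\![hx]\!]\le|h|_1[\![x]\!]$ and $|hh'|_j\le|h|_1|h'|_j$ for $j=1,2$. If $x$ is a martingale difference sequence, orthogonality gives $[\![hx]\!]\le|h|_2[\![x]\!]$.

## 4 Algorithm

*Momentum DANL* (MDANL) changes only the server's update.

**Phase I: Initialization.** The server obtains $\Pi$ and fills the table at $\omega^0$. It fixes $\theta\in(0,1]$ and extrapolation weights $0\le\chi_{iq}\le K_{iq}-1$. The long-run mean age of a fragment is $K_{iq}-1$, so we call

$$\lambda_{iq}=K_{iq}-1-\chi_{iq}$$

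its *residual lag*.

**Phase II: Learning with momentum.** The server extrapolates each table entry and takes a critically damped heavy-ball step [16]. When $\lambda=0$, the extrapolated sum is the unbiased estimator of [5, 6].

**Algorithm 1: MDANL.** Input: $\omega^0$, $\Pi$, $\theta$, $\chi$. For $t=0,1,\dots$:

1. The server broadcasts $\omega^t$.
2. Each worker $i$ uploads $P_q\nabla f_i(\omega^t)$ for the regions with $\tau^t_{iq}=1$.
3. The server updates the table by (1) and forms
$$\tilde g^t=\frac1N\sum_{i,q}\big(\Theta^t_{iq}+\chi_{iq}(\Theta^t_{iq}-\Theta^{t-1}_{iq})\big).$$
4. The server sets
$$\omega^{t+1}=\omega^t+(1-\theta)^2(\omega^t-\omega^{t-1})-\theta^2\,\Pi^{-1}\tilde g^t.$$

The intuition is as follows. Both (2) and MDANL contract over about $1/\theta$ rounds. A unit table error causes steps of total squared length about $\theta^2$ under (2), but only about $\theta^3$ under MDANL. Those steps create new errors, whose squared size can be amplified by $\kappa$. Stability therefore requires $\kappa\theta^2\lesssim1$ in the first case and $\kappa\theta^3\lesssim1$ in the second.

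## 5 Convergence results

We first define the class of servers and the measure of speed.

**Definition 1 (Stationary rule).** A *stationary rule* is an iteration

$$\omega^t=\omega^0-\frac1N\sum_{k=1}^t\sum_{i,q}B_{k,iq}\,\Theta_{iq}^{t-k}$$

with arbitrary fixed matrices $B_{k,iq}\in\mathbb R^{d\times d}$. It is *aggregate* if $B_{k,iq}=B_k^\circ$ does not depend on $(i,q)$, so that it reads only the sums $g^t$.

**Definition 2 (Decay time).** A *quadratic instance* has $f_i(\omega)=\frac12\omega^\top H_i\omega-b_i^\top\omega$, with $0\preceq H_i\preceq\kappa I$ and $H=\frac1N\sum_iH_i\succeq I$. The *rate* of a rule on $H_1,\dots,H_N$ is

$$\rho=\sup_{b_1,\dots,b_N,\,\omega^0}\ \limsup_{t\to\infty}\big(\mathbb E\|\omega^t-\omega^*\|^2\big)^{1/(2t)}.$$

Its *decay time* is $1/(1-\rho)$, or $\infty$ if $\rho\ge1$. For a fixed policy and a class of rules, put

$$\mathcal T(\kappa)=\sup_{d,\ \text{regions},\ H}\ \ \inf_{\text{rule}}\ \ \sup_{H_1,\dots,H_N\text{ with mean }H}\ \text{decay time}.$$

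Thus the rule may be tuned to the policy and to the exact Hessian. We write $\mathcal T_{\rm damp}$ for the class (2) with $\Pi=H$, $\mathcal T_{\rm agg}$ for aggregate rules, and $\mathcal T_{\rm all}$ for all stationary rules. Then $1\le\mathcal T_{\rm all}\le\mathcal T_{\rm agg}\le\mathcal T_{\rm damp}$.

The upper bounds hold under the following assumptions, which cover quadratic instances with $\Pi=H$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable with $0\preceq\nabla^2f_i\preceq LI$, and $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.

**Assumption 2.** $\frac12\Pi\preceq\nabla^2f(\omega)\preceq\Pi$ for all $\omega$.

For $\alpha=(i,q)$, we use the auxiliary sequences

$$v^t=\omega^t-\omega^{t-1},\qquad \Delta_\alpha^t=P_q\big(\nabla f_i(\omega^t)-\nabla f_i(\omega^{t-1})\big),$$

$$s_\alpha^t=P_q\nabla f_i(\omega^t)-\Theta_\alpha^{t-1},\qquad n_\alpha^t=(\tau_\alpha^t-p_\alpha)s_\alpha^t.$$

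All four vanish at $t=0$. Since $s^t$ is determined before $\tau^t$ is drawn, $n$ is a martingale difference sequence. The theorems rest on four lemmas. All proofs are in the Appendix.

**Lemma 1.** Under Assumptions 1 and 2, for all vectors $x_{iq}\in\operatorname{ran}P_q$ and scalars $a_i$,

$$\Big\|\frac1N\sum_\alpha x_\alpha\Big\|_*^2\le\frac1{\mu N}\sum_\alpha\|x_\alpha\|^2,\qquad \frac1{\mu N}\sum_\alpha\|\Delta^t_\alpha\|^2\le\kappa\|v^t\|_\Pi^2,\tag{3}$$

$$\Big\|\frac1N\sum_{i,q}a_i\Delta^t_{iq}\Big\|_*\le\max_i|a_i|\,\|v^t\|_\Pi.\tag{4}$$

General reweighting of fragments thus costs a factor of at most $\sqrt\kappa$, while reweighting whole workers is free.

**Lemma 2.** If $1\le R\le1+1/(4\gamma)$, then for every horizon

$$[\![s_\alpha]\!]\le4K_\alpha[\![\Delta_\alpha]\!],\qquad[\![n_\alpha]\!]\le4\sqrt{K_\alpha}\,[\![\Delta_\alpha]\!].$$

For the lower bounds we take $d=Q$ and $P_q=e_qe_q^\top$, so that fragments are scalars. Let $U\in\mathbb R^{NQ\times Q}$ have row $(i,q)$ equal to $e_q^\top H_i/N$. Let $V\in\mathbb R^{Q\times NQ}$ have column $(i,q)$ equal to $e_q$. Then

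$$VU=H,\qquad\mathcal P:=UH^{-1}V,\qquad V(I-\mathcal P)=0.$$

Let $y^t\in\mathbb R^{NQ}$ be the table divided by $N$. A stationary rule reads $\omega^t=\omega^0-\sum_{k=1}^tB_ky^{t-k}$, and an aggregate rule has $B_k=B_k^\circ V$.

**Lemma 3.** Let $\kappa\ge2$ and $q\ne r$. There are a matrix $H\succeq I$, a vector $z$ and a number $\sigma\ge\sqrt\kappa/6$ such that $0\preceq H\pm zz^\top\preceq\kappa I$ and the products $\pi_l=z_l(H^{-1}z)_l$ satisfy

$$\pi_q=\tfrac12+\sigma,\qquad\pi_r=\tfrac12-\sigma,\qquad\pi_l=0\ \text{ otherwise}.$$

For $i\neq j$ and $|\epsilon|\le1$, let $\mathcal I_\epsilon$ be the instance with $H_i=H+\epsilon zz^\top$, $H_j=H-\epsilon zz^\top$ and all other local Hessians equal to $H$. On $\mathcal I_1$, every array $A$ satisfies

$$\operatorname{tr}(\mathcal PA)=\frac\sigma N\,\square A+O(1),\tag{5}$$

with a constant depending only on $A$.

Every non-additive array therefore detects the condition number. The next lemma shows that fast convergence limits such traces. For a mask $\tau$ of positive probability, put $D_\tau=\tau-p$. Let $\mathcal D$ be the linear span of these arrays.

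**Lemma 4.** Suppose that a stationary rule has rate at most $\rho<1$ on an instance with $d=Q$. Put

$$\delta=\min\Big\{\frac{1-\rho}2,\frac1{4\gamma}\Big\},\qquad G_1=I+UB_1,\qquad\dot G=K(I-\mathcal P)K.$$

Then for $D,D'\in\mathcal D$,

$$|\operatorname{tr}(G_1D)|+|\operatorname{tr}((G_1D)^2)|=O(1),\tag{6}$$

$$|\operatorname{tr}(\dot GD)|+|\operatorname{tr}(\dot GDG_1D')|=O(\delta^{-3/2}).\tag{7}$$

The constants depend only on the policy, $D$ and $D'$.

The matrix $\dot G$ does not depend on the rule, which is why memory cannot overcome the cube root. We now state the main results.

**Theorem 1.** Let Assumptions 1 and 2 hold. There are universal constants $c_0,C>0$ for which the following is true. Run one of:

- (a) damped DANL with $\theta\le c_0/(\gamma\kappa^{1/2})$;
- (b) MDANL with $\lambda_{iq}$ independent of $q$ and $\theta\le c_0/(\gamma\kappa^{1/3})$;
- (c) MDANL with $\lambda=0$, independent workers, and $\theta\le c_0/\big(\gamma(1+(\kappa/N)^{1/3})\big)$.

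Allow a square-integrable error $\zeta^t$, determined by rounds $0,\dots,t$, to be added to $g^t$ or $\tilde g^t$. Then, with $R=1+\theta/8$,

$$\mathbb E\|\omega^T-\omega^*\|_\Pi^2\le CR^{-2T}\|\omega^0-\omega^*\|_\Pi^2+C\theta\sum_{t=0}^TR^{2(t-T)}\,\mathbb E\|\zeta^t\|_*^2.$$

The last term is $O(\sup_t\mathbb E\|\zeta^t\|_*^2)$. Bounded sampling and pruning errors therefore add an error floor but do not change the rate.

**Theorem 2.** Fix any policy. As $\kappa\to\infty$, the optimal decay times have the following orders, with constants depending only on the policy.

| Policy | $\mathcal T_{\rm damp}$ | $\mathcal T_{\rm agg}$ |
|---|---|---|
| one-way | $1$ | $1$ |
| crossed, $K$ additive | $\kappa^{1/2}$ | $\kappa^{1/3}$ |
| $K$ not additive | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

For a crossed policy, iteration (2) with $\Pi=H$ converges linearly in mean square on all quadratic instances only if $\theta=O(\kappa^{-1/2})$.

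In particular, for every crossed policy and all large $\kappa$, the unit step of [1] fails to converge linearly in mean square on some quadratic, despite exact gradients and an exact Hessian.

**Theorem 3.**

(i) Every policy has $\mathcal T_{\rm all}=O(\gamma\kappa^{1/3})$. Every fixed crossed policy with independent workers has $\mathcal T_{\rm all}\asymp\kappa^{1/3}$.

(ii) Let $N,Q\ge2$ and $\kappa\ge2$, and let the $\tau_{iq}$ be independent Bernoulli variables with mean $p\le1/2$. Then, with universal constants,

$$\mathcal T_{\rm all}\asymp\mathcal T_{\rm agg}\asymp\frac1p\Big(1+\Big(\frac\kappa N\Big)^{1/3}\Big).$$

Both lower bounds hold even if the rule is tuned to all the local Hessians.

For dependent workers, the proof gives $\mathcal T_{\rm all}\asymp\kappa^{1/3}$ whenever some $K^2D_\tau$ is not additive. We do not determine $\mathcal T_{\rm all}$ for the remaining crossed policies.

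## 6 Examples

We report no numerical experiments. The following examples are direct consequences of the theorems.

*Impact of coverage.* Let $N,Q\ge2$. If one uniformly random worker is absent in each round, the policy is one-way and $\mathcal T_{\rm damp}\asymp1$. If only one uniformly random fragment is absent, the policy is crossed and $K$ is constant. Then $\mathcal T_{\rm damp}\asymp\kappa^{1/2}$ and $\mathcal T_{\rm agg}\asymp\kappa^{1/3}$. Both policies have minimum coverage $\psi^*=N-1$ in the sense of [1], and the slower one refreshes every fragment more often.

*Impact of refresh times.* Take $N=Q=2$ and independent mask entries, with

$$K=\begin{pmatrix}2&4\\4&8\end{pmatrix}\qquad\text{or}\qquad K=\begin{pmatrix}2&4\\6&8\end{pmatrix}.$$

The first array multiplies worker slowness by region cost and gives $\mathcal T_{\rm agg}\asymp\kappa^{1/2}$. The second refreshes one fragment less often, but it is additive and gives $\mathcal T_{\rm agg}\asymp\kappa^{1/3}$.

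*Impact of the number of workers.* Under the masks of Theorem 3(ii), a stationary server can achieve decay time $O(1/p)$ exactly when $N\gtrsim\kappa$.

## A Appendix

Throughout, put

$$\beta_\alpha(w)=\frac1{1-(1-p_\alpha)w},\qquad\phi_\alpha=p_\alpha\beta_\alpha=\frac1{1+(K_\alpha-1)(1-w)}.$$

By (1),

$$s_\alpha^{t+1}=\Delta_\alpha^{t+1}+(1-\tau_\alpha^t)s_\alpha^t,\qquad\text{that is,}\qquad s_\alpha=\beta_\alpha(\Delta_\alpha-wn_\alpha).\tag{8}$$

### Proof of Lemma 1

The first inequality follows from $\Pi\succeq\mu I$, orthogonality of the regions, and Jensen's inequality over the workers.

Let $\bar H_i$ be the average of $\nabla^2f_i$ along the segment from $\omega^{t-1}$ to $\omega^t$. Then $\Delta_{iq}^t=P_q\bar H_iv^t$, $0\preceq\bar H_i\preceq LI$ and $\frac1N\sum_i\bar H_i\preceq\Pi$. The second inequality follows from $\bar H_i^2\preceq L\bar H_i$. Finally, $\frac1N\sum_ia_i\bar H_i$ lies between $\pm\max_i|a_i|\,\Pi$, which gives (4). ∎

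### Proof of Lemma 2

Since $\tau^t$ is independent of $s^t$, (8) gives

$$[\![s_\alpha]\!]\le[\![\Delta_\alpha]\!]+R\sqrt{1-p_\alpha}\,[\![s_\alpha]\!].$$

The first bound follows from $R\sqrt{1-p_\alpha}\le(1+p_\alpha/4)(1-p_\alpha/2)\le1-p_\alpha/4$. The second follows from $[\![n_\alpha]\!]^2=p_\alpha(1-p_\alpha)[\![s_\alpha]\!]^2$. ∎

### Proof of Lemma 3

Put $\Gamma=\sqrt{\kappa/2}$ and $u_\pm=(e_q\pm e_r)/\sqrt2$. Define

$$H=I+(\Gamma^2-1)u_+u_+^\top,\qquad z=\frac{\Gamma u_++u_-}{\sqrt2},\qquad\sigma=\frac{\Gamma+\Gamma^{-1}}4.$$

Then $H^{-1}z=(\Gamma^{-1}u_++u_-)/\sqrt2$ and $z^\top H^{-1}z=1$. Hence $0\preceq H\pm zz^\top\preceq2H\preceq\kappa I$. Direct multiplication gives

$$\pi_q=\frac{(\Gamma+1)^2}{4\Gamma}=\frac12+\sigma,\qquad\pi_r=-\frac{(\Gamma-1)^2}{4\Gamma}=\frac12-\sigma.$$

The diagonal entry of $\mathcal P$ at fragment $(k,l)$ is $(H_kH^{-1})_{ll}/N$. On $\mathcal I_1$ this gives

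$$N\operatorname{tr}(\mathcal PA)=\operatorname{tr}A+\sum_l\pi_l(A_{il}-A_{jl}),$$

which implies (5). ∎

### Proof of Lemma 4

***1: The closed loop.*** Take $\omega^0=0$, and let $b\in\mathbb R^{NQ}$ list the entries of the vectors $b_i/N$. Then $\omega^*=H^{-1}Vb$. In this proof and in the lower bounds below, $s$, $n$ and $\Delta$ are also divided by $N$ and regarded as vectors in $\mathbb R^{NQ}$.

Equation (1) gives $y^t+b=(I-p)(y^{t-1}+b)+pU\omega^t+n^t$, with $y^{-1}+b=0$. Thus, with $B=\sum_{k\ge1}B_kw^k$,

$$y=\phi U\omega+\beta n-\frac b{1-w},\qquad\omega=-By.$$

Since $B$ has no constant term, the formal series $Y=(I+B\phi U)^{-1}B$ is well defined. Using (8) and $\Delta=(1-w)U\omega$, we obtain

$$\omega=Y\Big(\frac b{1-w}-\beta n\Big),\qquad s=Jb-Gn,\tag{9}$$

where $J=\beta UY$ and $G=w\beta+(1-w)J\beta$.

Taking expectations gives $\mathbb E\omega=Yb/(1-w)$. For every $b$, the means converge to $H^{-1}Vb$ at rate at most $\rho$. Hence

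$$Y\text{ is analytic in }|w|<1/\rho,\qquad Y(1)=H^{-1}V.\tag{10}$$

Put $R=1+\delta$. Then $R\rho<1$, and $J$ and $G$ are analytic on a neighbourhood of $|w|\le R$. The series $G$ has no constant term, and its coefficient of $w$ is $I+J_1=I+UB_1=G_1$. Moreover,

$$G'(1)=K^2-J(1)K=K^2-K\mathcal PK=\dot G.$$

***2: A covariance identity.*** Let $X=\sum_b\sum_{t\ge0}R^{2t}\,\mathbb E[s^t(s^t)^\top]$, where $b$ runs over the standard basis of $\mathbb R^{NQ}$. This matrix is finite by Lemma 2, because $R\rho<1$. The vectors $n^t=D_{\tau^t}s^t$ are martingale differences, and $\tau^t$ is independent of $s^t$. So (9) gives

$$X=\sum_tR^{2t}J_tJ_t^\top+\sum_{k\ge1}R^{2k}\,G_k\,\mathbb E[D_\tau XD_\tau]\,G_k^\top.\tag{11}$$

We will also use

$$\sum_{k\ge1}k^2R^{-2k}\le\frac2{(1-R^{-2})^3}\le2\delta^{-3}.\tag{12}$$

***3: Bounds on the range of $X$.*** Equip $\mathcal W=\operatorname{ran}X$ with the norm $(x^\top X^\dagger x)^{1/2}$. Any matrix $M$ with $MXM^\top\preceq a^2X$ preserves $\mathcal W$ and has operator norm at most $a$ there.

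Let $\tau$ have probability $\nu>0$. By (11),

$$\sum_kR^{2k}(G_kD_\tau)X(G_kD_\tau)^\top\preceq X/\nu.$$

So $M=G_1D_\tau$ has the property above with $a^2=1/\nu$. Since $\dot G=\sum_kkG_k$, the Cauchy–Schwarz inequality and (12) show that $M=\dot GD_\tau$ has it with $a^2=2\delta^{-3}/\nu$. By linearity, for $D\in\mathcal D$, the matrices $G_1D$ and $\dot GD$ preserve $\mathcal W$ and have norms $O(1)$ and $O(\delta^{-3/2})$ on it.

***4: Bounds on the quotient.*** By (11), $\mathcal W$ contains the range of every $J_t$. It therefore contains the ranges of $G_1-I=J_1$ and of $\dot G-K^2=-J(1)K$. Consequently, $G_1D$ and $\dot GD$ induce the same maps on $\mathbb R^{NQ}/\mathcal W$ as $D$ and $K^2D$. These maps have norm $O(1)$ in the Euclidean quotient norm.

The trace of a product of matrices preserving $\mathcal W$ is its trace on $\mathcal W$ plus its trace on the quotient. Each is at most $NQ$ times the product of the corresponding norms. This proves (6) and (7). ∎

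### Proof of Theorem 1

Take $c_0\le1$, so that $\theta\le1/\gamma$ and Lemma 2 applies. Let $m=1$ for damped DANL, where $\tilde g=g$, and let $m=2$ for MDANL. Put

$$\xi^t=\omega^t-\omega^*,\qquad\varepsilon^t=\tilde g^t-\nabla f(\omega^t),\qquad\hat\xi^t=\xi^t-\Pi^{-1}\big(\nabla f(\omega^t)+\varepsilon^t+\zeta^t\big).$$

***1: The update as a filter.*** The two updates are

$$\xi^{t+1}-(1-\theta)\xi^t=\theta\hat\xi^t,\qquad\xi^{t+1}-2(1-\theta)\xi^t+(1-\theta)^2\xi^{t-1}=\theta^2\hat\xi^t.$$

Let $F=\theta/(1-(1-\theta)w)$, $h=wF^m$ and $\tilde h=(1-w)h/\theta$. Subtracting the constant initial history $\xi^0$ gives

$$\xi=h\hat\xi+\frac{1-h}{1-w}\,\xi^0,\qquad\frac v\theta=\tilde h\hat\xi-\frac h\theta\,\xi^0.\tag{13}$$

Geometric sums give $|F|_1\le8/7$ and $|F|_2^2\le8\theta/7$. Since $(1-w)F=\theta(1-wF)$, we also have $|(1-w)F|_1\le3\theta$. The series $(1-h)/(1-w)$ equals $F/\theta$ for $m=1$ and $(F+(1-\theta)wF^2)/\theta$ for $m=2$. Therefore

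$$|h|_1\le\tfrac98\big(\tfrac87\big)^2<\tfrac32,\qquad|\tilde h|_1\le C,\qquad|h|_2\le C\theta^{1/2},\qquad\Big|\frac{1-h}{1-w}\Big|_2\le C\theta^{-1/2}.$$

For $m=2$, each $h'\in\{h,\tilde h\}$ moreover satisfies

$$|h'|_2\le C\theta^{1/2},\qquad|(1-w)h'|_1\le C\theta.\tag{14}$$

Assumption 2 gives $\|\xi^t-\Pi^{-1}\nabla f(\omega^t)\|_\Pi\le\frac12\|\xi^t\|_\Pi$. This part of $\hat\xi$ contributes at most $\frac34[\![\xi]\!]_\Pi$ to the first equation in (13), and we absorb it on the left. Substituting the result into the second equation gives

$$S:=[\![\xi]\!]_\Pi+\frac{[\![v]\!]_\Pi}\theta\le C\big(\mathcal E+\theta^{-1/2}\|\xi^0\|_\Pi+[\![\zeta]\!]_*\big),\tag{15}$$

where $\mathcal E=[\![h\varepsilon]\!]_*+[\![\tilde h\varepsilon]\!]_*$.

***2: Bounding $\mathcal E$ in case (a).*** Here $\varepsilon^t=-\frac1N\sum_\alpha(1-\tau_\alpha^t)s_\alpha^t$. Lemmas 1 and 2 give

$$\mathcal E\le C\gamma\sqrt\kappa\,[\![v]\!]_\Pi\le C\theta\gamma\sqrt\kappa\,S.$$

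***3: Bounding $\mathcal E$ in cases (b) and (c).*** We have $\Theta^t_\alpha-\Theta^{t-1}_\alpha=p_\alpha s_\alpha^t+n_\alpha^t$. Hence $\varepsilon=\frac1N\sum_\alpha\varepsilon_\alpha$, where

$$\varepsilon_\alpha=-\lambda_\alpha p_\alpha s_\alpha+(1+\chi_\alpha)n_\alpha.$$

Substituting (8) and $\phi_\alpha=1-(K_\alpha-1)(1-w)\phi_\alpha$ gives

$$\varepsilon_\alpha=-\lambda_\alpha\Delta_\alpha+\lambda_\alpha(K_\alpha-1)(1-w)\phi_\alpha\Delta_\alpha+(1+\chi_\alpha+\lambda_\alpha w\phi_\alpha)n_\alpha.$$

Here $|\phi_\alpha|_1\le4/3$ and $|1+\chi_\alpha+\lambda_\alpha w\phi_\alpha|_1\le2K_\alpha$. Put $\bar\lambda=\max_\alpha\lambda_\alpha\le\gamma$. The three terms contribute to $\mathcal E$ as follows.

- The first contributes at most $C\bar\lambda[\![v]\!]_\Pi$ by (4), since $\lambda$ depends only on the worker.
- The second contributes at most $C\theta\bar\lambda\gamma\sqrt\kappa\,[\![v]\!]_\Pi$, by (3) and (14).
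- The third consists of filtered martingale differences. By (14) and Lemma 2, after applying $h'$ its $\alpha$-th summand has norm at most $C\theta^{1/2}\gamma^{3/2}[\![\Delta_\alpha]\!]$. By (3), it contributes at most $C\theta^{1/2}\gamma^{3/2}\sqrt\kappa\,[\![v]\!]_\Pi$.

With independent workers, $\mathbb E\langle n_{iq}^t,n_{jq}^{t'}\rangle=0$ for $i\ne j$ and all $t,t'$. The summands of the third term are then orthogonal in mean square, which replaces $\kappa$ by $\kappa/N$ in its bound. Thus

$$\mathcal E\le C\Big(\theta\bar\lambda+\theta^2\bar\lambda\gamma\sqrt\kappa+(\theta\gamma)^{3/2}\sqrt{\kappa/N'}\Big)S,$$

where $N'=1$ in case (b), while $N'=N$ and $\bar\lambda=0$ in case (c).

***4: Conclusion.*** In all three cases $\mathcal E\le Cc_0S$. The horizon is finite, so $S<\infty$. For small enough $c_0$, (15) gives

$$S\le C\big(\theta^{-1/2}\|\xi^0\|_\Pi+[\![\zeta]\!]_*\big).$$

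Now telescope $R^{2t}\mathbb E\|\xi^t\|_\Pi^2$, using $1-R^{-2}\le\theta$ and $\|\xi^t\|_\Pi^2-\|\xi^{t-1}\|_\Pi^2\le2\|\xi^t\|_\Pi\|v^t\|_\Pi$. We get

$$R^{2T}\mathbb E\|\xi^T\|_\Pi^2\le\|\xi^0\|_\Pi^2+\theta[\![\xi]\!]_\Pi^2+2[\![\xi]\!]_\Pi[\![v]\!]_\Pi\le\|\xi^0\|_\Pi^2+\theta S^2.$$

The theorem follows. ∎

### Proof of Theorem 2

***1: Upper bounds.*** Theorem 1(a) gives $\mathcal T_{\rm damp}=O(\kappa^{1/2})$ for every policy.

If the masks depend only on the worker, (2) commutes with the change of variables $x=H^{1/2}\omega$. The new local Hessians have mean $I$ and are at most $NI$, so Theorem 1(a) applies with $\kappa=N$. If the masks depend only on the region, then $x=H(\omega-\omega^*)$ follows (2) for one worker with loss $\frac12\|x\|^2$, so it applies with $\kappa=1$. This proves the first row.

MDANL has exactly the form of Definition 1 if its first extrapolation uses $0$ in place of $\Theta^{-1}$. This change is a single error $\zeta^0$, so by Theorem 1 the decay time is still at most $1+8/\theta$.

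If $K$ is additive, choose $\chi_{iq}=\min_jK_{jq}-1$. These weights depend only on $q$, so the rule is aggregate. The residual lags depend only on $i$. Theorem 1(b) then gives $\mathcal T_{\rm agg}=O(\kappa^{1/3})$.

In the remaining steps, the indices $i,j,q,r$ of Lemma 3 are chosen from the policy alone. We consider any rule whose rate is at most $\rho<1$ on all the instances $\mathcal I_\epsilon$. A bound $\delta=O(\kappa^{-a})$ with $a>0$ implies $1-\rho=O(\kappa^{-a})$ for large $\kappa$.

***2: Aggregate rules, $K$ not additive.*** Choose indices with $\square K\ne0$, and let $U_\epsilon$ be the matrix $U$ of $\mathcal I_\epsilon$. On this instance $Y=Z_\epsilon V$, where

$$Z_\epsilon=(I+B^\circ V\phi U_\epsilon)^{-1}B^\circ.$$

Since $V$ is onto, (10) shows that $Z_\epsilon$ is analytic in $|w|<1+\delta$ and that $Z_\epsilon(1)=H^{-1}$. Also,

$$V\phi U_\epsilon=V\phi U_0+\epsilon\,\Phi zz^\top,\qquad\Phi=\tfrac1N\operatorname{diag}_l(\phi_{il}-\phi_{jl}).$$

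It follows that $Z_0=(I+\epsilon Z_0\Phi zz^\top)Z_\epsilon$. The analytic functions $\ell_\epsilon=z^\top Z_\epsilon\Phi z$ therefore satisfy

$$\ell_0=(1+\epsilon\ell_0)\,\ell_\epsilon.$$

At a zero of $1+\epsilon\ell_0$ this would force $\ell_0=0$, a contradiction. As $\epsilon$ ranges over $[-1,1]$, we conclude that $\ell_0$ omits the real rays $(-\infty,-1]$ and $[1,\infty)$ on the disc $|w-1|<\delta$.

The map $u\mapsto2u/(1+u^2)$ takes the unit disc conformally onto the complement of these rays. Since $\ell_0(1)=0$, the Schwarz lemma gives $|\ell_0'(1)|\le2/\delta$. On the other hand, $\phi_\alpha'(1)=K_\alpha-1$, so

$$\ell_0'(1)=\frac1N\sum_l\pi_l(K_{il}-K_{jl})=\frac\sigma N\,\square K+O(1).$$

Hence $\delta=O(\kappa^{-1/2})$.

***3: Aggregate rules, crossed policy, $K$ additive.*** On $\mathcal I_1$, equation (5) gives

$$\operatorname{tr}(\dot GD_\tau)=-\frac\sigma N\,\square(K^2D_\tau)+O(1).\tag{16}$$

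If some $K^2D_\tau$ is not additive, choose indices where its contrast is nonzero. Then (7) yields $\delta=O(\kappa^{-1/3})$. Otherwise, $K^2\tau=K^2D_\tau+K$ is additive for every mask $\tau$ of the policy. We treat this case in two steps.

***3.1: $K$ is constant.*** Consider a $2\times2$ submatrix of $K$, labelled so that $K_{11}$ is its smallest entry. Take a mask with $\tau_{11}=1$. Then

$$K_{11}^2+\tau_{22}K_{22}^2=\tau_{12}K_{12}^2+\tau_{21}K_{21}^2.$$

If $\tau_{22}=0$, minimality forces $K_{11}\in\{K_{12},K_{21}\}$. If $\tau_{22}=1$, additivity of $K$ gives

$$0\ge K_{11}^2+K_{22}^2-K_{12}^2-K_{21}^2=2(K_{12}-K_{11})(K_{21}-K_{11}),$$

with the same conclusion. So in $K_{iq}=a_i+c_q$, at least one of $a,c$ is constant.

Suppose that $K_{iq}=a_i$ with $a$ nonconstant. For any $i$, choose $j$ with $a_j\ne a_i$. Additivity of $K^2\tau$ reads

$$a_i^2(\tau_{iq}-\tau_{ir})=a_j^2(\tau_{jq}-\tau_{jr}).$$

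Both differences lie in $\{-1,0,1\}$, so both vanish. Every mask then depends only on the worker, although the policy is crossed. The case $K_{iq}=c_q$ is symmetric. Hence $K=\gamma I$.

***3.2: A product of two masks.*** Every mask is now an additive array with values in $\{0,1\}$, so it depends only on the worker or only on the region. As the policy is crossed, it has a nonconstant mask $\tau$ of the first kind and a nonconstant mask $\tau'$ of the second.

We have $VD_{\tau'}=\Lambda V$ for a diagonal matrix $\Lambda$, so $VD_{\tau'}(I-\mathcal P)=0$. Since $G_1=I+UB_1^\circ V$, the rule drops out of the trace:

$$\operatorname{tr}(\dot GD_\tau G_1D_{\tau'})=\gamma^2\operatorname{tr}\big((I-\mathcal P)D_\tau D_{\tau'}\big).$$

Choose indices with $\square(D_\tau D_{\tau'})=1$. Then (5) and (7) again give $\delta=O(\kappa^{-1/3})$.

***4: Damped DANL, crossed policy.*** Here $G_1=I+\theta\mathcal P$. We first show that $\theta=O(\kappa^{-1/2})$, using only the instance $\mathcal I_1$. If some $D\in\mathcal D$ is not additive, this follows from (5) and the first trace in (6).

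Suppose instead that all of $\mathcal D$ is additive. If every $D\in\mathcal D$ depended only on the worker, then the integer $\tau_{iq}-\tau_{ir}$ would always equal $p_{iq}-p_{ir}\in(-1,1)$. It would thus be zero, and the policy would be one-way. The same reasoning applies to regions. A vector space is not the union of two proper subspaces, so $\mathcal D$ contains an array $D_{kl}=a_k+c_l$ with both $a$ and $c$ nonconstant. Choose indices with

$$\eta:=(a_i-a_j)(c_q-c_r)>0.$$

Put $W=\frac1N\sum_ka_kH_kH^{-1}$ and $\Lambda=\operatorname{diag}(c)$, so that $VDUH^{-1}=W+\Lambda$. The matrix $W$ is similar to a symmetric matrix with spectrum in $[\min a,\max a]$. Also, $\operatorname{tr}(\Lambda W)=\operatorname{tr}(\mathcal PA)$ for the array $A_{kl}=a_kc_l$. By (5),

$$\operatorname{tr}((\mathcal PD)^2)=\operatorname{tr}((W+\Lambda)^2)=\frac{2\sigma\eta}N+O(1),\qquad\operatorname{tr}(\mathcal PD^2)=\frac{2\sigma\eta}N+O(1).$$

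For large $\kappa$, all three terms of

$$\operatorname{tr}((G_1D)^2)=\operatorname{tr}D^2+2\theta\operatorname{tr}(\mathcal PD^2)+\theta^2\operatorname{tr}((\mathcal PD)^2)$$

are therefore nonnegative. So (6) gives $\theta=O(\kappa^{-1/2})$.

Finally, on $\mathcal I_0$ we have

$$HY=\theta w\big((1-w)I+\theta w\bar\phi\big)^{-1}V,\qquad\bar\phi=\operatorname{diag}_l\Big(\frac1N\sum_k\phi_{kl}\Big).$$

The function $1-w+\theta w\bar\phi_l(w)$ equals $\theta$ at $w=1$ and $-\theta+O(\theta^2)$ at $w=1+2\theta$. For large $\kappa$, the function $Y$ thus has a pole in $(1,1+2\theta)$. By (10), $1-\rho\le2\theta=O(\kappa^{-1/2})$. ∎

### Proof of Theorem 3

The upper bounds follow from Theorem 1(b) and (c) with $\chi_{iq}=K_{iq}-1$, using the start-up convention from the preceding proof. In part (ii) these weights are constant, so the rule is aggregate. Each lower bound below uses a single tuple of local Hessians, so the rule may depend on it.

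***1: Lower bound in (i).*** Since the policy is crossed, $N\ge2$ and $\Pr(\tau_{iq}=1,\tau_{ir}=0)>0$ for some $i,q,r$. As $p_{ir}>0$, the variable $K_{iq}^2\tau_{iq}-K_{ir}^2\tau_{ir}$ is not constant. For any $j\ne i$, independence of the workers shows that $\square(K^2D_\tau)$ has positive variance. It is therefore nonzero for some mask. Equations (16) and (7) hold for all stationary rules and give $\delta=O(\kappa^{-1/3})$.

***2: Lower bound in (ii).*** Take $H$ and $z$ from Lemma 3. Give $\lfloor N/2\rfloor$ workers the Hessian $H+zz^\top$, as many the Hessian $H-zz^\top$, and any remaining worker the Hessian $H$. Let $\mathcal S$ be the set of fragments in region $q$ that belong to the first group. Then

$$|\mathcal S|\ge N/3,\qquad\mathcal P_{\alpha\alpha'}=\frac{\sigma+3/2}N\quad(\alpha,\alpha'\in\mathcal S).$$

Consider a rule with rate $\rho<1$ on this instance, and put $\mathcal T=1/(1-\rho)$. We use the notation from the proof of Lemma 4.

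***2.1: The term $1/p$.*** Fix $\alpha\in\mathcal S$ and choose $b$ with $(U\omega^*)_\alpha=(\mathcal Pb)_\alpha=1$. With probability $(1-p)^t$, the fragment $\alpha$ is not refreshed in rounds $0,\dots,t-1$. On this event $s_\alpha^t=(U\omega^t)_\alpha$. Hence

$$(1-p)^t\le2\,\mathbb E(s_\alpha^t)^2+2\|U\|^2\,\mathbb E\|\omega^t-\omega^*\|^2.$$

By (10), there is a $k$ with $(Y\beta)_ke_\alpha\ne0$. All the variables $n_{\alpha'}^{t'}$ are centred and uncorrelated, so (9) gives

$$\mathbb E\|\omega^{t+k}-\omega^*\|^2\ge p(1-p)\,\|(Y\beta)_ke_\alpha\|^2\,\mathbb E(s_\alpha^t)^2.$$

Together these imply $\rho^2\ge1-p$. Therefore $p\mathcal T\ge1$ and $\delta\ge1/(4\mathcal T)$.

***2.2: The cube-root term.*** For independent masks, $\mathbb E[D_\tau XD_\tau]$ is $p(1-p)$ times the diagonal part of $X$. For $\alpha\in\mathcal S$, row $\alpha$ of $J(1)=\mathcal P/p$ is nonzero, so $X_{\alpha\alpha}>0$ by (11). Choose $\alpha\in\mathcal S$ minimizing $X_{\alpha\alpha}$. Dividing the $(\alpha,\alpha)$ entry of (11) by $X_{\alpha\alpha}$, and using Cauchy–Schwarz with (12), gives

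$$1\ge\frac p2\sum_{\alpha'\in\mathcal S}\sum_kR^{2k}(G_k)_{\alpha\alpha'}^2\ge\frac{p\delta^3}4\sum_{\alpha'\in\mathcal S}\dot G_{\alpha\alpha'}^2.$$

Since $\dot G=(I-\mathcal P)/p^2$, the triangle inequality gives

$$\Big(\sum_{\alpha'\in\mathcal S}\dot G_{\alpha\alpha'}^2\Big)^{1/2}\ge\frac1{p^2}\Big(\frac\sigma{\sqrt{3N}}-1\Big).$$

Consequently,

$$\frac\sigma{\sqrt{3N}}\le1+2\Big(\frac p\delta\Big)^{3/2}\le17\,(p\mathcal T)^{3/2}.$$

With $\sigma\ge\sqrt\kappa/6$ and $p\mathcal T\ge1$, this proves $\mathcal T\gtrsim p^{-1}\big(1+(\kappa/N)^{1/3}\big)$. ∎
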